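\documentclass[9pt,technote]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Contraction analysis of time-varying DAE systems of index at most two without constant-rank assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers differential-algebraic equation (DAE) systems $\dot w=f(t,w)+B(t)z$, $0=C(t)w+D(t)z+h(t)$ in which the rank of $D(t)$, and with it the number of degrees of freedom, may change. The coefficient matrices are bounded and Lipschitz, and $\partial f/\partial w$ is bounded. For uniformly continuous $\dot D$, we first prove that the system has uniform perturbation index at most two if and only if $(sD(t)+C(t)B(t))^{-1}$ is bounded on a right half-plane, uniformly in $t$. Solutions then exist and are unique through all rank changes. Moreover, the system is contracting for all nonlinearities with Jacobian in a given convex set if and only if explicit auxiliary ordinary differential equation (ODE) systems are uniformly so. On a compact set of coefficients that satisfy the bound, contraction under slow variation is equivalent to contraction of the frozen systems, which is an eigenvalue test in the linear case. If the inverse may grow like any positive power of $|s|$, this equivalence fails and the problem becomes undecidable. Finally, we obtain local existence and uniqueness at state-dependent rank changes for systems that are affine in $z$.
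\end{abstract}

\section{Introduction}
Differential-algebraic equation (DAE) systems describe dynamics under constraints, and their standard theory \cite{KM,LMT} assumes that certain matrices have constant rank. Models can violate this assumption in simple ways: a resistance drops to zero, a parasitic capacitance vanishes, or a feedback gain is driven to infinity. At such an instant a differential equation turns into an algebraic one, and the number of degrees of freedom changes. Solutions may then blow up or branch \cite{Riaza}.

Contraction analysis \cite{LS} asks whether all solutions approach each other exponentially. For time-invariant DAE systems of index one, it is developed in \cite{Nguyen}. In \cite{YJT}, Yin, Jayawardhana and Trenn treat time-varying systems $\dot w=f(t,w,z)$, $0=g(t,w,z)$. Their aim is a test that needs neither the reduced ordinary differential equation (ODE) nor a bound on $g_z^{-1}g_w$, and they construct an auxiliary ODE with a gain $\gamma$ for this purpose. Spectral properties of such ODE completions are studied in \cite{Spec}. These works require $g_z$ to be invertible at all times. We pursue the aim of \cite{YJT} in the case where $g_z^{-1}$ is unbounded or ceases to exist.

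Several approaches to rank changes are available. In \cite{Campbell}, and at the harmless critical points of \cite{LMT}, ranks may vary but the dimension of the solution space is constant. In \cite{LT}, the structure changes at isolated switching times, where jumps are prescribed. In \cite{PTWW}, continuous changes of type are covered if the leading coefficient is symmetric and positive semidefinite and a coercivity inequality holds. The parabolic theory of \cite{KT,FY} needs no symmetry, but it assumes that the time variation of the resolvent decays like a power of the spectral parameter. To our knowledge, no necessary and sufficient pointwise criterion is known when the number of degrees of freedom varies. The frozen matrix pencils, which settle the stability of slowly varying ODE systems \cite{Desoer}, are known to be misleading for general time-varying DAE systems \cite{GP}.

In this paper, we consider systems with bounded Lipschitz coefficients, an affine constraint, and a nonlinearity that depends on $t$ and $w$ only. Our first main result (Theorem~\ref{th:index}) assumes that $g_z$ has a uniformly continuous time derivative. It states that the uniform perturbation index is at most two exactly when $(sg_z+g_wf_z)^{-1}$ is uniformly bounded on a right half-plane. No rank, symmetry or slowness condition is needed. The key observation is that this bound on the frozen pencils already restricts their time variation, through Liouville's theorem. Under the same hypotheses, our second result (Theorem~\ref{th:ode}) characterizes contraction by auxiliary ODE systems that invert $\gamma g_z+g_wf_z$ instead of $g_z$. Our third result is a frozen-time test for slowly varying systems under the bound (Theorem~\ref{th:slow}), together with a proof that no algorithmic test exists once the bound is relaxed by any power of $|s|$ (Theorem~\ref{th:und}).

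We borrow the parametrix of \cite{KT}, the Hankel bound of \cite{GCP}, the idea of freezing coefficients by oscillating test functions \cite{Strang}, and the use of limiting equations \cite{SS}.

Section II fixes the setting, and Section III contains the main results. Section IV treats state-dependent rank changes and two examples, and Section V concludes.

\section{Preliminaries and problem formulation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\|\cdot\|_\infty$, $\|\cdot\|_1$ for the $L^\infty$ and $L^1$ norms on the interval at hand. We study the system
\begin{equation}\label{dae}
\left\{\begin{aligned}
\dot w&=A(t)w+\varphi(t,w)+B(t)z,\\
0&=C(t)w+D(t)z+h(t),
\end{aligned}\right.
\end{equation}
where $w(t)\in\R^n$ and $z(t)\in\R^m$. The coefficients $P=(A,B,C,D)$ are bounded and globally Lipschitz on $\R$, and $h$ is locally Lipschitz. The function $\varphi$ is measurable in $t$ and $C^1$ in $w$, the function $\varphi(\cdot,0)$ is locally bounded, and $\partial\varphi/\partial w$ takes values in a fixed compact convex set $\mathcal J$. The linear case is $\mathcal J=\{0\}$. We put
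\[
K:=CB,\qquad R(t,s):=(sD(t)+K(t))^{-1}.
\]
The number $L\ge1$ bounds the elements of $\mathcal J$, as well as the norms and Lipschitz constants of $A,B,C,D,K$.

A \emph{solution} is a pair $W=(w,z)$, with $w$ locally Lipschitz and $z$ locally in $L^\infty$, that satisfies \eqref{dae} almost everywhere. A vector $W_0=(w_0,z_0)$ is \emph{admissible} at $t_0$ if it satisfies the constraint at $t_0$. A solution \emph{starts from} $W_0$ if $w(t_0)=w_0$. We do not prescribe $z(t_0)$, since hidden constraints may determine part of it. The system is \emph{uniquely solvable} if from every admissible vector there starts a solution on $[t_0,\infty)$, and every solution on a shorter interval with the same $w(t_0)$ is its restriction.

The following is a uniform and incremental form of the perturbation index of \cite{HLR}.

\begin{definition}\label{d:index}
For Lipschitz curves $W_i=(w_i,z_i)$, $i=1,2$, on $[a,b]$, define the residuals $u_i=\dot w_i-Aw_i-\varphi(t,w_i)-Bz_i$ and $r_i=Cw_i+Dz_i+h$. Let $W,u,r$ be the differences $W_1-W_2$, $u_1-u_2$, $r_1-r_2$. System \eqref{dae} has \emph{uniform perturbation index at most two} if there is $c$ such that
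\begin{equation}\label{pi}
|W(b)|\le c\big(|W(a)|+\|u\|_\infty+\|r\|_\infty+\|\dot r\|_\infty\big)
\end{equation}
for all such curves on all intervals of length at most one.
\end{definition}

\begin{definition}\label{d:contr}
System \eqref{dae} is \emph{contracting} if there are $c,\alpha>0$ such that, for all $\varphi$ and $h$ as above, it is uniquely solvable and the solutions starting from admissible $W_{1,0},W_{2,0}$ at any $t_0$ satisfy
\begin{equation}\label{contr}
|W_1(t)-W_2(t)|\le ce^{-\alpha(t-t_0)}|W_{1,0}-W_{2,0}|
\end{equation}
for almost all $t\ge t_0$.
\end{definition}

As in \cite{YJT}, the estimate includes the algebraic variables. The difference of two solutions satisfies the linear system
\begin{equation}\label{var}
\dot\xi=(A+J(t))\xi+B\nu,\qquad 0=C\xi+D\nu,
\end{equation}
where $J(t)\in\mathcal J$ is an average of $\partial\varphi/\partial w$. Since $\varphi=J(t)w$ is itself allowed, it suffices to check \eqref{contr} for \eqref{var}, with all measurable $J:\R\to\mathcal J$.

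Ranks alone cannot decide these properties. Consider
\begin{equation}\label{scalar}
\dot w=z,\qquad 0=w+d(t)z.
\end{equation}
For $d=\sin^2t$, the solutions on $(0,\pi)$ are $w=ke^{\cot t}$. They merge with the zero solution at $t=\pi$, and only the zero solution is bounded near $t=0$. For $d=-\sin^2t$, they are $w=ke^{-\cot t}$, so they branch at $t=0$ and blow up at $t=\pi$. At each time, the two frozen systems have the same ranks and the same index. Our objective is to show that the following condition makes the distinction in general.

\begin{definition}
The \emph{resolvent condition} holds if there are $M,\omega>0$ such that $R(t,s)$ exists and
\begin{equation}\label{H}
\|R(t,s)\|\le M\quad\text{for all $t$ and all $s\in\C$ with $\re s\ge\omega$.}
\end{equation}
\end{definition}

It holds if $D^{-1}$ is bounded (index one), and if $D=0$ and $(CB)^{-1}$ is bounded (index two). In \eqref{scalar}, it holds for $d=\sin^2t$ and fails for $d=-\sin^2t$.

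Finally, we recall an inequality from \cite{GCP}. If $F$ is a Hurwitz matrix of size $k$ and $g(\tau)=Ue^{\tau F}V$ has Laplace transform $\hat g$, then
\begin{equation}\label{hankel}
\int_0^\infty\|g(\tau)\|\dd\tau\le2k\sup_{\re s\ge0}\|\hat g(s)\|.
\end{equation}
Indeed, the Hankel operator of $g$ has rank at most $k$ and norm at most the supremum. It remains to put $y=x$ in its Schmidt expansion $g(x+y)=\sum_j\sigma_ju_j(x)v_j(y)^*$ and to integrate. What matters for us is that \eqref{hankel} does not involve $\|F\|$.

\section{Main results}
We first characterize the systems of index at most two. We then relate their contraction to that of ODE systems, and finally we turn to slow variation.

\subsection{A necessary and sufficient condition}
Differentiating the constraint leads to the operator $\mathcal Lz:=\ddt(Dz)+Kz$. We will compare \eqref{H} with the estimate
\begin{equation}\label{P}
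|z(b)|\le c\|\mathcal Lz\|_\infty\quad\text{for Lipschitz $z$ on $[a,b]$, $z(a)=0$.}
\end{equation}
After doubling $c$, this estimate also holds for complex $z$.

\begin{lemma}\label{l:liou}
Let $D$ be $C^1$ and $K$ be continuous near $t=0$. Suppose that \eqref{H} holds for $t$ near $0$, or that \eqref{P} holds with one constant on all subintervals of a neighbourhood of $0$. Then
\begin{equation}\label{tang}
\dot D(0)\ker D(0)\subseteq\im D(0).
\end{equation}
\end{lemma}
\begin{proof}
Let $Q$ be the orthogonal projection onto $(\im D(0))^\perp$, and let $N$ and $K_0$ be the restrictions of $Q\dot D(0)$ and $QK(0)$ to $\ker D(0)$. These are maps between spaces of equal dimension. We show that, for some $c$,
\begin{equation}\label{entire}
|v|\le c|(\mu N+K_0)v|\quad\text{for all }\mu\in\C,\ v\in\ker D(0)\subseteq\C^m.
\end{equation}
Then $(\mu N+K_0)^{-1}$ is a bounded entire function. It is constant by Liouville's theorem, so $N=0$, which is \eqref{tang}.

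Assume \eqref{H}. For $\mu\ne0$, let $t\to0$ from a side on which $\re(\mu/t)\ge0$, and put $s=\omega+\mu/t$. For every vector $y$,
\[
(sD(t)+K(t))\big(v+\tfrac t\mu y\big)\to\mu\dot D(0)v+K(0)v+D(0)y.
\]
Choosing $y$ to cancel the component in $\im D(0)$ gives \eqref{entire} with $c=M$. The case $\mu=0$ follows by continuity.

Assume \eqref{P}. Let $\psi$ (scalar) and $y$ be Lipschitz on $[\tau_0,\tau_1]$ and zero at $\tau_0$, and put $z(t)=\psi(t/\rho)v+\rho y(t/\rho)$. As $\rho\downarrow0$, uniformly in $\tau=t/\rho$,
\[
\mathcal Lz\to(\tau\psi'+\psi)\dot D(0)v+\psi K(0)v+D(0)y'.
\]
Choosing $y'$ to cancel the component in $\im D(0)$ gives
\[
|\psi(\tau_1)||v|\le c\|(\tau\psi'+\psi)Nv+\psi K_0v\|_\infty.
\]
Take $\psi=(1-|\log|\tau||/T)|\tau|^\mu$, on $[e^{-T},1]$ if $\re\mu\ge0$ and on $[-e^T,-1]$ otherwise. In both cases $\psi(\tau_1)=1$, $|\psi|\le1$ and $|\tau\psi'-\mu\psi|\le1/T$. Letting $T\to\infty$ gives \eqref{entire} with $\mu+1$ in place of $\mu$.
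\end{proof}

We call $P$ \emph{tame}, with constants $(L,M,\omega)$, if \eqref{H} holds and
\begin{equation}\label{tame}
\|R(t,s)\dot D(t)R(t,s)\|\le\frac1{16mL}
\end{equation}
for almost all $t$ and all $\re s\ge\omega$.

\begin{lemma}\label{l:tame}
If $\dot D$ is uniformly continuous and the resolvent condition holds, then $P$ is tame after an increase of $\omega$.
\end{lemma}
\begin{proof}
Take any sequences $t_k$ and $s_k$ with $\re s_k\to\infty$. Along a subsequence, the translates $D(t_k+\cdot)$ converge locally in $C^1$ to some $D_*$, the translates of $K$ converge locally uniformly, and $R(t_k,s_k)\to R_*$. The limiting coefficients satisfy \eqref{H}, and hence \eqref{tang}. The identities $DR=(I-KR)/s$ and $RD=(I-RK)/s$ give $D_*(0)R_*=0=R_*D_*(0)$. Therefore $R_*\dot D_*(0)R_*=0$. This proves that $R\dot DR\to0$ as $\re s\to\infty$, uniformly in $t$.
\end{proof}

For $\delta\ge0$, put $D_\delta:=D+\delta K$, and let $(P,\delta)$ denote system \eqref{dae} with $D_\delta$ in place of $D$. By \eqref{H}, $D_\delta$ is invertible for $0<\delta\le1/\omega$, with $D_\delta^{-1}=\delta^{-1}R(t,1/\delta)$.

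\begin{lemma}\label{l:core}
Let $P$ be tame. There is $\lambda\ge2\omega$, depending only on $m,L,M,\omega$, such that the following holds for $0\le\delta\le1/\lambda$. The matrix $R_\delta:=(sD_\delta+K)^{-1}$ has norm at most $M$ for $\re s\ge\lambda$, and every Lipschitz $z$ on $[a,b]$ with $z(a)=0$ satisfies
\begin{equation}\label{core}
\|z\|_\infty\le4mMe^{\lambda(b-a)}\big\|\ddt(D_\delta z)+Kz\big\|_\infty.
\end{equation}
\end{lemma}
\begin{proof}
It suffices to treat $\delta>0$, since the case $\delta=0$ follows in the limit. Let $\re s\ge\lambda\ge2\omega$. Then $1/s$ lies in the disc with diameter $[0,1/\lambda]$, so $\delta+1/s$ lies in the disc with diameter $[0,1/\omega]$. Thus $\sigma=s/(1+\delta s)$ satisfies $\re\sigma\ge\omega$. The first claim follows from
\begin{equation}\label{shift}
R_\delta(t,s)=(1+\delta s)^{-1}R(t,\sigma).
\end{equation}

Let $X=KD_\delta^{-1}$ and $H(t,\tau)=e^{-\tau X(t)}$. For $y\in L^\infty[a,b]$, define
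\begin{align*}
(\mathcal Gy)(t)&=\int_a^tD_\delta(t)^{-1}H(t,t-r)y(r)\dd r,\\
(\mathcal Ky)(t)&=\int_a^t(\partial_1H)(t,t-r)y(r)\dd r,
\end{align*}
where $\partial_1$ is the derivative in the first argument. Differentiation gives, almost everywhere,
\begin{equation}\label{param}
\ddt(D_\delta\mathcal Gy)+K\mathcal Gy=y+\mathcal Ky.
\end{equation}
For fixed $t$, the kernel $D_\delta^{-1}H$ has a realization of size $m$ and Laplace transform $R_\delta$. The kernel $\partial_1H$ is the upper right block of $\exp\big(-\tau\left[\begin{smallmatrix}X&\dot X\\0&X\end{smallmatrix}\right]\big)$, so it has a realization of size $2m$. All eigenvalues of $-X$ have real part less than $\lambda$. Using $I-sD_\delta R_\delta=KR_\delta$, we find that the transform of $\partial_1H$ is
\[
\partial_t(D_\delta R_\delta)=KR_\delta(\dot D+\delta\dot K)R_\delta-D_\delta R_\delta\dot KR_\delta.
\]
By \eqref{tame} and \eqref{shift}, its norm for $\re s\ge\lambda$ is at most
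\[
\frac1{16m}+\frac{L^2M^2+(1+LM)LM}{\lambda}.
\]
We fix $\lambda$ so that this is at most $1/(8m)$.

Apply \eqref{hankel}, for each $t$, to both kernels multiplied by $e^{-\lambda\tau}$. In the norm $\|e^{-\lambda t}y\|_\infty$, we obtain $\|\mathcal G\|\le2mM$ and $\|\mathcal K\|\le1/2$. Let $u=\ddt(D_\delta z)+Kz$. By \eqref{param} and uniqueness for linear ODE systems, $z=\mathcal G(I+\mathcal K)^{-1}u$. This gives \eqref{core}.
\end{proof}

\begin{proposition}\label{p:wp}
Let $P$ be tame and $0\le\delta\le1/\lambda$. Then $(P,\delta)$ is uniquely solvable, and on $[t_0,t_0+T]$ the solution starting from $W_0$ satisfies
\begin{equation}\label{E1}
\|W\|_\infty\le c_T\big(|W_0|+\|\varphi(\cdot,0)\|_\infty+\|\dot h\|_\infty\big).
\end{equation}
Moreover, if $b-a\le1$, $\xi$ is Lipschitz on $[a,b]$ with $\xi(a)=0$, and $\nu\in L^\infty[a,b]$, then
\begin{equation}\label{E2}
\|\xi\|_1\le c\big((b-a)\|\dot\xi-B\nu\|_1+\|C\xi+D\nu\|_1\big).
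\end{equation}
Apart from $T$, the constants depend only on $m,L,M,\omega$.
\end{proposition}
\begin{proof}
\emph{The case $\delta>0$.} The constraint can be solved for $z$, so the system is a globally Lipschitz ODE, and $z$ is locally Lipschitz with $z(t_0)=z_0$. Differentiating the constraint gives
\[
\ddt(D_\delta z)+Kz=-C(Aw+\varphi)-\dot Cw-\dot h.
\]
Applying \eqref{core} to $z-z_0$ on $[t_0,t]$ yields
\[
|z(t)|\le c_T'\big(|z_0|+\max_{[t_0,t]}|w|+\|\varphi(\cdot,0)\|_\infty+\|\dot h\|_\infty\big).
\]
We insert this into the equation for $w$, and Gronwall's inequality gives \eqref{E1}.

\emph{Existence for $\delta=0$.} Let $(w_0,z_0)$ be admissible, and let $(w_\delta,z_\delta)$ solve $(P,\delta)$ with $w_\delta(t_0)=w_0$. Then
\[
z_\delta(t_0)=D_\delta^{-1}Dz_0=(I-R(t_0,1/\delta)K)z_0
\]
has norm at most $(1+LM)|z_0|$. By \eqref{E1}, along a sequence $\delta\to0$ the functions $w_\delta$ converge uniformly and the functions $z_\delta$ converge weak$^*$ on bounded intervals. The equations are affine in $z$, so the limit is a solution. It satisfies \eqref{E1} with a larger constant.

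\emph{Proof of \eqref{E2}.} The coefficients $(0,C^\top,B^\top,D^\top)$ with time reversed are tame as well. Hence, for $\|\psi\|_\infty\le1$, the system
\[
-\dot p=C^\top y+\psi,\qquad0=B^\top p+D^\top y,\qquad p(b)=0
\]
has a solution on $[a,b]$ with $\|y\|_\infty\le c$ and $\|p\|_\infty\le c(b-a)$. Integration by parts gives
\[
\int_a^b\psi^\top\xi\dd t=\int_a^b\big(p^\top(\dot\xi-B\nu)-y^\top(C\xi+D\nu)\big)\dd t,
\]
and we take the supremum over $\psi$.

\emph{Uniqueness for $\delta=0$.} Let $(\xi,\nu)$ be the difference of two solutions, with $\xi(a)=0$. By \eqref{var} and \eqref{E2}, $\|\xi\|_1\le2Lc(b-a)\|\xi\|_1$. So $\xi$ vanishes on successive intervals of a fixed length. Then $B\nu=0$ and $D\nu=0$, whence $(\omega D+K)\nu=0$ and $\nu=0$.
\end{proof}

\begin{theorem}\label{th:index}
Let $\dot D$ be uniformly continuous. System \eqref{dae} has uniform perturbation index at most two if and only if the resolvent condition holds. In that case it is uniquely solvable.
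\end{theorem}
\begin{proof}
\emph{Resolvent condition $\Rightarrow$ index at most two.} Lemma~\ref{l:tame} and Proposition~\ref{p:wp} give unique solvability. The difference $W$ in Definition~\ref{d:index} solves \eqref{dae} with $\varphi$ replaced by $J(t)w+u(t)$ and $h$ replaced by $-r$. So \eqref{E1} gives \eqref{pi}.

\emph{Index at most two $\Rightarrow$ resolvent condition.} Let $z$ be Lipschitz with $z(a)=0$. Put $z_1=z$ and $z_2=0$, and let $w_1,w_2$ solve the differential equation in \eqref{dae} with $w_i(a)=0$. Then $u=0$ and $r(a)=0$. Both $w_1-w_2$ and $\dot r-\mathcal Lz$ are bounded by a constant times $(b-a)\|z\|_\infty$. Hence \eqref{pi}, applied on the intervals $[a,t]$, gives
\[
\|z\|_\infty\le c'\|\mathcal Lz\|_\infty+c'(b-a)\|z\|_\infty.
\]
So \eqref{P} holds with one constant $c$ on all sufficiently short intervals.

Suppose that the resolvent condition fails. Then there are $t_k$, $s_k$ and unit vectors $v_k\in\C^m$ with
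\[
\re s_k\ge k,\qquad|(s_kD(t_k)+K(t_k))v_k|\le1/k.
\]
Let $D_k,K_k,\mathcal L_k$ be the translates by $t_k$. Along a subsequence, $D_k\to D_*$ locally in $C^1$, $K_k$ converges locally uniformly, and $v_k\to v$. We have $|s_k||D_k(0)v_k|\le L+1$, so $v\in\ker D_*(0)$. The limiting coefficients satisfy \eqref{P}. By Lemma~\ref{l:liou}, there is $y$ with $\dot D_*(0)v+D_*(0)y=0$.

Fix $T>0$. On $I_k=[-T/|s_k|,0]$, define
\[
z_k(t)=\chi_k(t)(v_k+ty),\qquad\chi_k(t)=(1+|s_k|t/T)e^{s_kt}.
\]
The function $\rho_k(t)=D_k(t)(v_k+ty)-D_k(0)v_k$ vanishes at $0$, and by the choice of $y$ its derivative tends to zero uniformly on $I_k$. Since $|\chi_k|\le1$ and $\dot\chi_k=O(|s_k|)$, it follows that $\ddt(\chi_k\rho_k)=o(1)$. Therefore
\begin{align*}
\mathcal L_kz_k={}&\chi_k\,(s_kD_k(0)+K_k(0))v_k\\
&+T^{-1}|s_k|e^{s_kt}D_k(0)v_k+o(1)
\end{align*}
uniformly on $I_k$. The function $z_k$ vanishes at the left endpoint and $|z_k(0)|=1$. So \eqref{P} gives $1\le c(L+1)/T$, which is false for large $T$.
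\end{proof}

Theorem~\ref{th:index} places no restriction on the set of times at which the rank changes. Its necessity part uses only curves with $u=0$, so it is unaffected if $\dot u$ is added to \eqref{pi}. The smoothness of $D$ cannot be reduced to Lipschitz continuity. For $d=2|\sin t|$, system \eqref{scalar} satisfies \eqref{H}, but $z$ blows up like $(\pi-t)^{-1/2}$.

\subsection{The ODE approach}
For $\gamma\ge\omega$, the system $(P,1/\gamma)$ is the auxiliary ODE system
\begin{equation}\label{aux}
\left\{\begin{aligned}
\dot w&=Aw+\varphi(t,w)+Bz,\\
z&=-\gamma(\gamma D+CB)^{-1}(Cw+h).
\end{aligned}\right.
\end{equation}
It involves neither $D^{-1}$ nor derivatives of the coefficients. Regularizations of this kind are classical at constant rank \cite{Hanke}. Unlike the auxiliary system of \cite{YJT}, it only approximates the DAE solutions. This is unavoidable, because the solutions of \eqref{scalar} can merge in finite time and those of a locally Lipschitz ODE cannot.

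A \emph{backward solution} for $P$ is a bounded solution of \eqref{var} on $(-\infty,0]$ with $\xi(0)\ne0$, for some measurable $J:\R\to\mathcal J$. A contracting system has none, as we see by letting $t_0\to-\infty$ in \eqref{contr}.

\begin{lemma}\label{l:rough}
Let $P_k$ be tame with common constants, and let $0\le\delta_k\to0$. Suppose that no locally uniform limit of translates $P_{k_j}(t_j+\cdot)$, with $k_j\to\infty$, has a backward solution. Then $(P_k,\delta_k)$ is contracting for all large $k$, with constants independent of $k$.
\end{lemma}
\begin{proof}
Let $(\xi,\nu)$ solve the version of \eqref{var} for $(P_k,\delta_k)$ on $[a,a+1]$. The pair $(t-a)(\xi,\nu)$ starts from zero and solves the same system with the forcing $\xi$ added to the differential equation. By Proposition~\ref{p:wp},
\begin{equation}\label{smooth}
|\nu|\le2c_1\max_{[a,a+1]}|\xi|\quad\text{a.e. on }[a+\tfrac12,a+1].
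\end{equation}

We claim that there are $T$ and $k_0$ such that, for $k\ge k_0$, every solution on an interval $[t-T,t]$ satisfies
\begin{equation}\label{half}
|\xi(t)|\le\tfrac12\max_{[t-T,t]}|\xi|.
\end{equation}
Otherwise, after translation and scaling, we find $k_j\to\infty$ and solutions on $[-j,0]$ with $\max|\xi_j|=1$ and $|\xi_j(0)|>1/2$. By \eqref{smooth}, $\nu_j$ and $\dot\xi_j$ are uniformly bounded on $[1-j,0]$. Along a subsequence, the translated coefficients and $\xi_j$ converge locally uniformly, while $\nu_j$ and $J_j$ converge weak$^*$. The limit of $J_j$ takes values in $\mathcal J$ by convexity. The limit of $(\xi_j,\nu_j)$ is thus a backward solution, contrary to the hypothesis.

For a solution starting at $t_0$, let $m_i$ be the maximum of $|\xi|$ on $[t_0+iT,t_0+(i+1)T]$. By \eqref{half}, $m_{i+1}\le\frac12\max(m_i,m_{i+1})$, so $m_{i+1}\le m_i/2$. The estimate \eqref{E1} bounds $m_0$, and it bounds $\nu$ on $[t_0,t_0+1]$. For later times, \eqref{smooth} transfers the exponential decay from $\xi$ to $\nu$.
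\end{proof}

\begin{theorem}\label{th:ode}
Let $\dot D$ be uniformly continuous and let the resolvent condition hold. System \eqref{dae} is contracting if and only if the systems \eqref{aux} are contracting for all sufficiently large $\gamma$, with constants independent of $\gamma$.
\end{theorem}
\begin{proof}
We first show that contraction passes to limits. Let $P_k\to P_*$ locally uniformly, all being tame with common constants, and let $0\le\delta_k\to0$. Suppose that the systems $(P_k,\delta_k)$ are contracting with constants $c,\alpha$. Fix $J$ and a vector $(\xi_0,\nu_0)$ that is admissible at $t_0$ for system \eqref{var} with coefficients $P_*$. Its defect $e_k$ in the constraint of $(P_k,\delta_k)$ tends to zero. Put
\[
y_k=\big(\lambda(D_k+\delta_kK_k)+K_k\big)^{-1}e_k,
\]
with all matrices evaluated at $t_0$. Then $(\xi_0-B_ky_k,\,\nu_0-\lambda y_k)$ is admissible for $(P_k,\delta_k)$, and $y_k\to0$ by Lemma~\ref{l:core}. A subsequence of the corresponding solutions converges, weak$^*$ in $\nu$, to the unique solution for $P_*$. The bound \eqref{contr} survives this limit, so the system with coefficients $P_*$ is contracting.

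Taking $P_k=P$ and $\delta_k>0$ proves the ``if'' part. Conversely, let \eqref{dae} be contracting. Limits of translates of $P$ inherit the hypotheses of the theorem and the tameness constants. By the previous paragraph they are contracting, so they have no backward solution. If the conclusion failed, there would be $0<\delta_k\le1/k$ such that $(P,\delta_k)$ is not contracting with $c=k$ and $\alpha=1/k$. This contradicts Lemma~\ref{l:rough}.
\end{proof}

\subsection{Slowly varying systems}
Let $\mathcal P$ be a compact set of constant quadruples $(A,B,C,D)$, with distances measured by the largest of the four matrix norms. We call $\mathcal P$ \emph{slowly contracting} if there is $\varepsilon>0$ such that \eqref{dae} is contracting, with common constants, for all $\varepsilon$-Lipschitz paths $P:\R\to\mathcal P$.

\begin{theorem}\label{th:slow}
Suppose that the members of $\mathcal P$ satisfy \eqref{H} with common $M,\omega$. Then $\mathcal P$ is slowly contracting if and only if each member defines a contracting system. For $\mathcal J=\{0\}$, this is the case if and only if every member satisfies
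\begin{equation}\label{eig}
\det\begin{bmatrix}A-sI&B\\C&D\end{bmatrix}\ne0\quad\text{for all }\re s\ge0.
\end{equation}
\end{theorem}
\begin{proof}
Constant paths are slow, which proves necessity of the first condition. For $\mathcal J=\{0\}$, a root $s$ of the determinant with $\re s\ge0$ gives a non-decaying solution, so \eqref{eig} is necessary too.

Either condition excludes backward solutions for the members of $\mathcal P$. For \eqref{eig}, this follows from the Weierstrass form \cite{KM}: every solution is a sum of terms $p(t)e^{st}$, with $p$ polynomial and $s$ a root. Choose $L$ valid for all $1$-Lipschitz paths in $\mathcal P$. All paths with Lipschitz constant at most $\min\{1,1/(16mLM^2)\}$ are then tame with common constants. If $\mathcal P$ were not slowly contracting, there would be $(1/k)$-Lipschitz paths $P_k$ that are not contracting with $c=k$ and $\alpha=1/k$. All limits of their translates are constant members of $\mathcal P$. This contradicts Lemma~\ref{l:rough} with $\delta_k=0$.
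\end{proof}

Theorem~\ref{th:slow} extends the classical frozen-time theorem \cite{Desoer} to systems whose reduced ODE has unbounded coefficients or does not exist. If $\mathcal P$ is semialgebraic and given by rational data, then \eqref{eig} is decidable by the Tarski--Seidenberg theorem. We now show that no test is possible when \eqref{H} is relaxed. We use the theorem of \cite{BT} that no algorithm decides, for two square rational matrices, whether the set of all their products is bounded.

\begin{theorem}\label{th:und}
Let $\mathcal J=\{0\}$ and fix an integer $q\ge2$. Consider the compact semialgebraic sets $\mathcal P$, of any dimension and given by rational data, whose members are contracting with common constants and satisfy
\begin{equation}\label{weak}
\|(sD+CB)^{-1}\|\le M(1+|s|)^{1/q}\quad\text{for }\re s\ge0
\end{equation}
with a common $M$. Some of these sets are not slowly contracting, and no algorithm decides which of them are.
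\end{theorem}
\begin{proof}
Let $S_1,S_2$ be rational $k\times k$ matrices. Define the idempotents
\[
\Pi_0(x,y)=(y,y),\qquad\Pi_j(x,y)=(x,S_jx),\quad j=1,2.
\]
Each component of a product of the $\Pi_j$ applied to $(x,y)$ is a product of the $S_j$ applied to $x$ or $y$. Also, $\Pi_0\Pi_j(x,x)=(S_jx,S_jx)$. So the products of the $\Pi_j$ are bounded exactly when those of the $S_j$ are. Choose a rational $\kappa>0$ such that the matrices $G_j=\kappa(\Pi_j-I)$ have norm at most $1/4$. For $\tau\ge0$, the matrices
\begin{equation}\label{semi}
e^{\tau G_j}=\Pi_j+e^{-\kappa\tau}(I-\Pi_j)
\end{equation}
are bounded. Let $\mathcal Y=\{aG_j:0\le a\le1,\ j=0,1,2\}$. On $\C^{2k}\cong\R^{4k}$, let $\mathcal P$ consist of the quadruples
\[
A=-\theta I,\quad B=C=I,\quad D=\theta^qX^{-1},\quad X=(\mathrm i+\theta)I-G,
\]
with $\theta\in[0,1]$ and $G\in\mathcal Y$. Note that $\|X\|\le2$ and $\|X^{-1}\|\le2$.

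\emph{The bound \eqref{weak}.} We have $(sD+I)^{-1}=X(s\theta^qI+X)^{-1}$. If $|s|\theta^q\le1/4$, its norm is at most $4$. Otherwise, the Laplace transform of \eqref{semi} bounds it by a constant times $1/\theta$, and $1/\theta\le(4|s|)^{1/q}$.

\emph{Solutions along a path.} Along an $\varepsilon$-Lipschitz path, $\theta$ is $\varepsilon$-Lipschitz. Where $\theta>0$, we have $z=-\theta^{-q}Xw$ and
\begin{equation}\label{sol}
|w(t)|=\exp\Big(-\int_{t_0}^t(\theta+\theta^{1-q})\dd r\Big)|\Phi(t,t_0)w(t_0)|,
\end{equation}
where $\Phi$ is the transition matrix of $\theta^{-q}G(t)$. Suppose that $\|\Phi(t,t_0)\|\le c$ for $t\ge t_0$ on all such intervals, and that $\varepsilon\le1/(2q)$. Then $|\ddt\log\theta^q|\le1/(2\theta)$, and so
\begin{equation}\label{dec}
|W(t)|\le4c\exp\Big(-\frac12\int_{t_0}^t\frac{\mathrm dr}{\theta}\Big)|W(t_0)|.
\end{equation}
The integral diverges at each finite endpoint of a maximal interval on which $\theta>0$. Hence a solution tends to zero at the first zero of $\theta$, and it can be continued by zero. The continuation is unique: \eqref{dec} forces a locally bounded solution to vanish on every later such interval, and on the zero set of $\theta$ we have $w=0$ and $z=\dot w=0$ almost everywhere. The system is therefore contracting with $\alpha=1/2$. By \eqref{semi}, this applies to all constant paths, with common constants.

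\emph{Bounded products.} The supremum of $|\Pi x|$ over all products $\Pi$, including the empty one, is a norm in which each $\Pi_j$ is nonexpansive. The matrix measure of every $G\in\mathcal Y$ in this norm is nonpositive. So $\Phi$ is uniformly bounded along all paths, and $\mathcal P$ is slowly contracting.

\emph{Unbounded products.} Let $\Lambda>0$. Since $e^{\tau G_j}\to\Pi_j$ as $\tau\to\infty$, there is a Lipschitz path $\Gamma:[0,T]\to\mathcal Y$, zero at both ends, whose transition matrix over $[0,T]$ has norm greater than $\Lambda$. Keep $\theta>0$ constant and put
\[
G(t)=\sqrt\theta\,\Gamma(\theta^{1/2-q}t),\qquad0\le t\le T\theta^{q-1/2}.
\]
Over this interval, $\Phi$ equals that transition matrix, and the integral in \eqref{sol} is at most $2T\sqrt\theta$. Moreover, $\|\dot D\|\le4\theta\|\dot\Gamma\|_\infty$. For small $\theta$, this segment is $\varepsilon$-Lipschitz and it amplifies some solution $W$ by a factor of at least $\Lambda/8$. Join such segments with $\Lambda\to\infty$ by slow changes of $\theta>0$ at $G=0$. For every $\varepsilon>0$, this gives an $\varepsilon$-Lipschitz path that is not contracting.

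Thus $\mathcal P$, whose description is computable from $S_1,S_2$, is slowly contracting exactly when the products of $S_1,S_2$ are bounded. Both claims follow.
\end{proof}

Along the non-contracting path just constructed, $D$ is invertible at all times. Hence the frozen-time test can fail even for index-one systems in the sense of \cite{YJT} with bounded coefficients.

\section{Applications and examples}
We first let the rank depend on the state, and then give two time-varying examples.

\subsection{State-dependent rank changes}
Consider the nonlinear system
\begin{equation}\label{nl}
\dot w=f(t,w,z),\qquad0=g(t,w,z),
\end{equation}
with solutions and admissible vectors defined as before. This form includes implicit equations $E(w)\dot w=F(w)$ at points where $E$ loses rank.

\begin{proposition}\label{p:nl}
Let $f,g$ be $C^2$ and affine in $z$. Suppose that every zero of $g$ has a neighbourhood in $\R^{1+n+m}$ on which $(sg_z+g_wf_z)^{-1}$ exists and is bounded for $s$ in a right half-plane. Then a solution on some interval $[t_0,t_0+\ell]$, $\ell>0$, starts from every admissible vector. Two solutions with the same $w(t_0)$ agree wherever both are defined for $t\ge t_0$.
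\end{proposition}
\begin{proof}
Translate $z$ so that $z_0=0$, and write $x=(t,w)$ and $x_0=(t_0,w_0)$. Then $f=f_0(x)+B(x)z$ and $g=g_0(x)+D(x)z$, with $g_0(x_0)=0$. Put $C=\partial g_0/\partial w$ and $K=CB$. The bound \eqref{H} holds on a neighbourhood of a small closed ball $U$ around $x_0$. Lemma~\ref{l:liou}, applied along lines, shows that every directional derivative $\partial_eD(x)$, $x\in U$, maps $\ker D(x)$ into $\im D(x)$. As in Lemma~\ref{l:tame}, $R(\partial_eD)R\to0$ as $\re s\to\infty$, uniformly for $x\in U$ and $|e|\le1$. Hence the coefficients along any Lipschitz curve in $U$, extended by constants, are tame. The constant $M$ is fixed, and the other constants depend only on the Lipschitz constant of the curve.

\emph{Existence.} Solve the ODE $\dot w=f_0+Bz$ with $z=-D_\delta^{-1}g_0$ and $w(t_0)=w_0$. Then $z(t_0)=0$ and
\[
\ddt(D_\delta z)+Kz=-\partial_tg_0-Cf_0.
\]
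Let $u_0$ bound the right-hand side on $U$, and put $Z=12mMu_0+1$. While $x\in U$ and $|z|\le Z$, the curve $x$ has a fixed Lipschitz constant, which determines $\lambda$. For $\delta\le1/\lambda$ and $t-t_0\le1/\lambda$, \eqref{core} then gives $|z|\le4emMu_0<Z$. So the solutions exist and are bounded on an interval independent of $\delta$. We pass to the limit as in Proposition~\ref{p:wp}.

\emph{Uniqueness.} Let $(\xi,\nu)$ be the difference of two solutions $(w_i,z_i)$ on $[t_0,t_0+\ell]$. We evaluate $B,C,D$ along $w_1$, and $o(1)$ refers to $\ell\to0$. Then $\dot\xi-B\nu=O(|\xi|)$ and
\[
C\xi+D\nu=-\big(\partial_{(0,\xi)}D(x_0)\big)z_2+o(1)|\xi|.
\]
The function $z_2$ is bounded, and the constraint gives $D(x_0)z_2=o(1)$. So $z_2$ is within $o(1)$ of $\ker D(x_0)$. By \eqref{tang}, the right-hand side is therefore $-D(x_0)y+o(1)|\xi|$ for a measurable $y=O(|\xi|)$. It follows that
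\[
\dot\xi-B(\nu+y)=O(|\xi|),\qquad C\xi+D(\nu+y)=o(1)|\xi|.
\]
Now \eqref{E2} gives $\|\xi\|_1\le o(1)\|\xi\|_1$. Hence $\xi=0$ for small $\ell$, and $\nu=0$ as before. Since $z_1$ is locally bounded, $w_1(t)$ is part of an admissible vector at every time $t$. So the argument can be repeated at the last time of agreement.
\end{proof}

\subsection{Two time-varying systems}
\begin{example}
Let $n=m=2$, $B=C=I$ and $D(t)=\sin^4t\;Y(\cot t)$, with $D=0$ at the multiples of $\pi$. Here $Y$ is a smooth periodic matrix function whose eigenvalues have positive real parts. Then $D$ is $C^1$ and periodic, and $(sD+I)^{-1}$ is uniformly bounded for $\re s\ge0$ by compactness. Theorem~\ref{th:index} gives unique solvability for all $A$, $\varphi$ and $h$, although $D^{-1}$ oscillates with unbounded frequency and amplitude. Suppose that the values of $Y$ span $\R^{2\times2}$. Then no continuous invertible $X_1,X_2$ make $X_1DX_2$ symmetric near $t=0$, since $X_1(0)Y(\tau)X_2(0)$ would be symmetric for all $\tau$. So the system cannot be brought into the symmetric form of \cite{PTWW} in this way.
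\end{example}

\begin{example}
As in \cite{YJT}, an output relation can be read as a constraint. Consider the time-invariant plant $\dot w=Aw+Bz$ with scalar input $z$, scalar output $Cw$ and $CB>0$. The constraint $0=Cw+d(t)z$, with $d(t)\in[0,\bar d]$, is output feedback with the gain $k=1/d$, which may be infinite. Since $|sd+CB|\ge CB$ for $\re s\ge0$, Theorem~\ref{th:slow} applies. The family is slowly contracting if and only if $A-kBC$ is Hurwitz for all $k\ge1/\bar d$ and the invariant zeros of the plant have negative real parts. The speed limit $|\dot d|\le\varepsilon$ means $|\dot k|\le\varepsilon k^2$, so the gain may reach infinity in finite time and return.
\end{example}

\section{Conclusion}
For semilinear DAE systems with bounded Lipschitz coefficients and uniformly continuous $\dot D$, a bound on the frozen resolvent is equivalent to uniform perturbation index at most two, however the rank of $D$ changes. Under this bound, contraction is characterized by auxiliary ODE systems and, for slow variation, by the frozen systems. For linear systems, the latter problem becomes undecidable as soon as the bound is relaxed by a power of $|s|$. When the rank depends on the state, we have proved only local existence and uniqueness, and contraction remains to be studied.

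\begin{thebibliography}{99}
\bibitem{KM} P. Kunkel and V. Mehrmann, \emph{Differential-Algebraic Equations: Analysis and Numerical Solution}. EMS, 2006.
\bibitem{LMT} R. Lamour, R. M\"arz, and C. Tischendorf, \emph{Differential-Algebraic Equations: A Projector Based Analysis}. Springer, 2013.
\bibitem{Riaza} R. Riaza, \emph{Differential-Algebraic Systems: Analytical Aspects and Circuit Applications}. World Scientific, 2008.
\bibitem{LS} W. Lohmiller and J.-J. E. Slotine, ``On contraction analysis for non-linear systems,'' \emph{Automatica}, vol. 34, pp. 683--696, 1998.
\bibitem{Nguyen} H. D. Nguyen, T. L. Vu, J.-J. Slotine, and K. Turitsyn, ``Contraction analysis of nonlinear DAE systems,'' \emph{IEEE Trans. Autom. Control}, vol. 66, pp. 429--436, 2021.
\bibitem{YJT} H. Yin, B. Jayawardhana, and S. Trenn, ``Contraction analysis of time-varying DAE systems via auxiliary ODE systems,'' arXiv:2312.06180, 2023.
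\bibitem{Spec} ``Spectral correspondence and bifurcation analysis of differential-algebraic equations via stabilized ODE completions,'' arXiv:2612.49852.
\bibitem{Campbell} S. L. Campbell, ``A general form for solvable linear time varying singular systems of differential equations,'' \emph{SIAM J. Math. Anal.}, vol. 18, pp. 1101--1115, 1987.
\bibitem{LT} D. Liberzon and S. Trenn, ``Switched nonlinear differential algebraic equations: Solution theory, Lyapunov functions, and stability,'' \emph{Automatica}, vol. 48, pp. 954--963, 2012.
\bibitem{PTWW} R. Picard, S. Trostorff, M. Waurick, and M. Wehowski, ``On non-autonomous evolutionary problems,'' \emph{J. Evol. Equ.}, vol. 13, pp. 751--776, 2013.
\bibitem{KT} T. Kato and H. Tanabe, ``On the abstract evolution equation,'' \emph{Osaka Math. J.}, vol. 14, pp. 107--133, 1962.
\bibitem{FY} A. Favini and A. Yagi, \emph{Degenerate Differential Equations in Banach Spaces}. Marcel Dekker, 1999.
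\bibitem{Desoer} C. A. Desoer, ``Slowly varying system $\dot x=A(t)x$,'' \emph{IEEE Trans. Autom. Control}, vol. 14, pp. 780--781, 1969.
\bibitem{GP} C. W. Gear and L. R. Petzold, ``ODE methods for the solution of differential/algebraic systems,'' \emph{SIAM J. Numer. Anal.}, vol. 21, pp. 716--728, 1984.
\bibitem{GCP} K. Glover, R. F. Curtain, and J. R. Partington, ``Realisation and approximation of linear infinite-dimensional systems with error bounds,'' \emph{SIAM J. Control Optim.}, vol. 26, pp. 863--898, 1988.
\bibitem{Strang} G. Strang, ``Necessary and insufficient conditions for well-posed Cauchy problems,'' \emph{J. Differential Equations}, vol. 2, pp. 107--114, 1966.
\bibitem{SS} R. J. Sacker and G. R. Sell, ``Existence of dichotomies and invariant splittings for linear differential systems I,'' \emph{J. Differential Equations}, vol. 15, pp. 429--458, 1974.
\bibitem{HLR} E. Hairer, C. Lubich, and M. Roche, \emph{The Numerical Solution of Differential-Algebraic Systems by Runge--Kutta Methods}. Springer, 1989.
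\bibitem{Hanke} M. Hanke, ``On the regularization of index 2 differential-algebraic equations,'' \emph{J. Math. Anal. Appl.}, vol. 151, pp. 236--253, 1990.
\bibitem{BT} V. D. Blondel and J. N. Tsitsiklis, ``The boundedness of all products of a pair of matrices is undecidable,'' \emph{Systems Control Lett.}, vol. 41, pp. 135--140, 2000.
\end{thebibliography}
\end{document}
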